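# Double Greedy, Twice: A Short Proof for Dynamic Unconstrained Submodular Maximization

Claude

*Autonomous unpublished manuscript*

**Abstract**

Banihashem, Goudarzi, Hajiaghayi, Jabbarzade, and Monemizadeh showed that $O(\sqrt n)$ amortized queries per update suffice to beat the factor $0.25$ for dynamic Unconstrained Submodular Maximization (USM). Their ratios are $0.3$ for insertions, $0.3$ for deletions in a known order, and $0.264$ for mixed updates with known deletion times. We give a short, self-contained proof of their theorem through a different algorithm. It runs double greedy independently on two parts of the ground set and returns the best of the two outputs and their union. Beyond the standard analysis of double greedy, which we include, the approximation proof consists of three applications of the submodular inequality. One algorithm covers all three settings, with ratio $0.3$ in each.

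## 1 Introduction

In *Unconstrained Submodular Maximization* (USM), we have oracle access to a non-negative submodular function $f$ and look for a set of largest value. The offline problem is well understood. Feige, Mirrokni, and Vondrák [FMV11] proved that a uniformly random set achieves ratio $0.25$, and that any constant ratio above $0.5$ takes exponentially many queries. The double greedy algorithm of Buchbinder, Feldman, Naor, and Schwartz [BFNS15] reaches $0.5$ with linearly many queries.

In the dynamic problem, elements are inserted and deleted, and a good solution is required after every update. Banihashem et al. [BGH+26] were the first to beat the random set with sublinear update cost. Their algorithms extend a random half of the old elements, and most of their analysis goes into estimating the value of this extension. We show that the random half can be dispensed with, and the estimates along with it.

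**Theorem 1 (Informal).** *A single algorithm maintains a $0.3$-approximation for USM, with $O(\sqrt n)$ amortized queries per update, in the incremental setting, the decremental setting with known deletion order, and the fully dynamic setting with known deletion times.*

This contains the main theorem of [BGH+26] and raises its third ratio from $0.264$ to $0.3$.

### 1.1 Our Techniques

We keep the framework of [BGH+26]. The current elements are split into a large *storage* $A$, processed about once every $\sqrt n$ updates, and a small *buffer* $B$, processed after each update. Their proof applies a sampling lemma of [FMV11] three times, regroups the resulting twelve terms, and finishes with a case analysis. Two further algorithms then handle deletions. We need none of these steps.

**Overview of algorithm.** Let $X$ be the output of double greedy on $A$. We would like a set $Y\subseteq B$ that is valuable alone and also combines well with $X$. Whatever $X$ is, adding $Y$ to it gains at least $f(A\cup Y)-f(A)$. We therefore choose $Y$ by running double greedy on
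$$h_A(S)=2f(S)+f(A\cup S),\qquad S\subseteq B,$$
which does not depend on $X$. When the guarantees of the two runs are added with suitable weights, the $f(A)$ terms cancel and leave
$$\mathbb E\big[\,4f(X)+4f(Y)+2f(X\cup Y)\,\big]\ \ge\ 3\,\mathrm{OPT}.$$
The coefficients on the left sum to $10$, so the best of the three sets is a $0.3$-approximation.

**Settings with deletions.** Whenever we rebuild the storage, we move the elements that are next in line for deletion to the buffer. The storage then stays fixed until the following rebuild, so deletions need no separate analysis. This is a standard device when deletions are announced in advance; see [DS91, PR23].

### 1.2 Related Work

Besides the framework, two of our three submodular inequalities come from [BGH+26]. One splits the optimum between the storage and the buffer. The other, a variant of a step in their Lemma 18, uses $f(B)$ to recover an extra copy of the buffer's share of the optimum.

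Hajiaghayi [Haj26] subsequently obtained ratio $0.3177-\epsilon$ with $\widetilde O_\epsilon(\sqrt n)$ amortized queries and no advance information about deletions. Apart from the logarithmic factors, that result is stronger than Theorem 1, and its proof is considerably more involved. It retains the sampled extension and its estimates, and adds a bound for random chains, a decremental data structure, and a second extension that starts from the solution on the storage. The analysis of the second extension passes through marginal values with respect to the whole storage, and offsets the resulting loss in $f(A)$ with the help of an endpoint term. Our cancellation of $f(A)$ is of the same kind. What is new here is the objective $h_A$, with which two independent runs suffice and no sampled set is needed.

### 1.3 Preliminaries

We write $S+e$ for $S\cup\{e\}$ and $S-e$ for $S\setminus\{e\}$.

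**Definition 2 (Submodular function).** *A real-valued function $g$ on the subsets of a finite set is submodular if $g(S)+g(T)\ge g(S\cup T)+g(S\cap T)$ for all $S,T$. Equivalently, $g(S+e)-g(S)\ge g(T+e)-g(T)$ whenever $S\subseteq T$ and $e\notin T$.*

Throughout, $f:2^{\mathcal V}\to\mathbb R_{\ge0}$ is submodular. Since $f$ is non-negative, $f(S)+f(T)$ is an upper bound on each of $f(S\cup T)$ and $f(S\cap T)$. For every fixed $A$, the function $S\mapsto f(A\cup S)$ is submodular, and hence so is $h_A$.

**Query model.** As in [BGH+26], cost is the number of evaluations of $f$, and the adversary is oblivious: the updates do not depend on the algorithm's coins. There are $m\ge1$ updates, each inserting or deleting one element. Let $V_t\subseteq\mathcal V$ be the set present after $t$ updates, and put
$$\mathrm{OPT}_t=\max_{S\subseteq V_t}f(S),\qquad n=\max_{0\le t\le m}|V_t|.$$
The algorithm need not know $m$ or $n$.

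## 2 The Dynamic Unconstrained Algorithm

We first analyze the offline subroutine and then give the dynamic algorithm.

### 2.1 Offline Unconstrained Submodular Maximization

Algorithm 1 and its analysis are due to [BFNS15]. We include the proof, phrased with a potential function, so that our argument relies on no outside result.

**Algorithm 1** DoubleGreedy$(g,N)$

```
L ← ∅,  U ← N
for each e in N do
    a ← g(L + e) − g(L),  b ← g(U − e) − g(U)
    p ← 1 if b ≤ 0;   0 if a ≤ 0 < b;   a/(a + b) otherwise
    with probability p add e to L; otherwise remove e from U
return L
```

**Lemma 3** ([BFNS15])**.** *Let $g$ be submodular on the subsets of $N$. Algorithm 1 evaluates $g$ at most $4|N|$ times, and its output $D$ satisfies, for every fixed $C\subseteq N$,*
$$2\,\mathbb E[g(D)]\ \ge\ g(C)+\tfrac12 g(\emptyset)+\tfrac12 g(N).$$

*Proof.* Each iteration makes four evaluations. Let $H=L\cup(C\cap U)$, the set that agrees with the algorithm on processed elements and with $C$ on the others. The potential
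$$\Phi=g(L)+g(U)+2g(H)$$
starts at $g(\emptyset)+g(N)+2g(C)$ and ends at $4g(D)$. It suffices to show that no iteration decreases $\Phi$ in expectation.

Condition on the state just before $e$ is processed. Since $L\subseteq H-e\subseteq U-e$, submodularity gives
$$-b\ \le\ g(H+e)-g(H-e)\ \le\ a.$$
If $b\le0$, all three quantities are non-negative and $e$ is added, so no term of $\Phi$ decreases. If $a\le0<b$, all three are non-positive and $e$ is removed, with the same conclusion.

Otherwise $a,b>0$, and $g(L)+g(U)$ grows in expectation by $pa+(1-p)b=\frac{a^2+b^2}{a+b}$. If $e\notin C$, then $H$ changes with probability $p$, losing at most $b$ in value. If $e\in C$, it changes with probability $1-p$, losing at most $a$. Either way, the expected loss in $g(H)$ is at most $\frac{ab}{a+b}$. The expected change in $\Phi$ is thus at least $\frac{(a-b)^2}{a+b}\ge0$. □

### 2.2 Dynamic Algorithm for USM with Known Deletion Order

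#### 2.2.1 Setting

Insertions and deletions may be interleaved, and future insertions are unknown. We assume only that the algorithm can list the elements currently present in the order in which they will be deleted. Elements that are never deleted come last, in some fixed order. The three settings of Theorem 1 are special cases:

- **Incremental:** $V_0=\emptyset$ and nothing is deleted.
- **Decremental with known order:** $V_0$ is given as a list of $n$ elements, which are deleted in that order.
- **Fully dynamic with known deletion times:** $V_0=\emptyset$ and every element arrives with its deletion time.

#### 2.2.2 Algorithm Description

Algorithm 2 works in phases. A phase that begins at time $s$ has length $k=\lfloor\sqrt{|V_s|}\rfloor+1$ and covers the times $s,\dots,s+k-1$. The last phase may be cut short. The storage $A$ and its solution $X$ are computed once per phase.

**Algorithm 2** DynamicUSM

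```
next ← 0
for t = 0, 1, ..., m do
    if t = next then                          // a phase begins
        k ← ⌊√|V_t|⌋ + 1,  next ← t + k
        A ← V_t without its first min(k, |V_t|) elements in deletion order
        X ← DoubleGreedy(f, A)
    B ← V_t \ A
    Y ← DoubleGreedy(h_A, B)                  // h_A(S) = 2f(S) + f(A ∪ S)
    output Sol_t, a set of largest f-value among X, Y and X ∪ Y
```

At every time $t$ of a phase,
$$A\subseteq V_t\qquad\text{and}\qquad |B|\le 2k-1. \tag{1}$$
Indeed, at most $k-1$ updates have occurred since $A$ was chosen, and an element of $A$ can be deleted only after the $k$ elements set aside ahead of it. The buffer contains at most $k$ set-aside elements and at most $k-1$ newly inserted ones.

#### 2.2.3 Analysis

The following is the formal version of Theorem 1.

**Theorem 4.** *In the setting of Section 2.2.1, Algorithm 2 outputs at every time $t$ a set $\mathrm{Sol}_t\subseteq V_t$ with $\mathbb E[f(\mathrm{Sol}_t)]\ge0.3\,\mathrm{OPT}_t$, and it makes $O(|V_0|+m\sqrt n)$ queries in total. In each of the three special cases, this is $O(\sqrt n)$ amortized queries per update.*

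*Proof.* Lemma 5 gives the approximation guarantee, and Lemma 6 gives the total cost. The term $|V_0|$ is non-zero only in the decremental case. There it is a one-time cost of $O(n)$, also incurred by the initialization in [BGH+26], and adds $O(1)$ to each of the $n$ deletions. □

**Lemma 5 (Approximation Guarantee).** *At every time $t$, we have $\mathrm{Sol}_t\subseteq V_t$ and $\mathbb E[f(\mathrm{Sol}_t)]\ge0.3\,\mathrm{OPT}_t$.*

*Proof.* By (1), the sets $A$ and $B$ partition $V_t$, so all three candidates are subsets of $V_t$. The partition does not depend on the algorithm's coins. Fix an optimal set $O\subseteq V_t$, and put $P=O\cap A$ and $Q=O\cap B$.

Apply Lemma 3 to the run on $A$ with $C=P$. Dropping $f(\emptyset)\ge0$ and multiplying by $3$ gives
$$6\,\mathbb E[f(X)]\ \ge\ 3f(P)+\tfrac32f(A). \tag{2}$$

Next apply it to the run on $B$ with $C=Q$. Since $h_A(\emptyset)\ge f(A)$ and $h_A(B)\ge2f(B)$,
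$$2\,\mathbb E[h_A(Y)]\ \ge\ 2f(Q)+f(A\cup Q)+f(B)+\tfrac12f(A)\ \ge\ 3f(Q)+\tfrac12f(A). \tag{3}$$
The last step holds because $(A\cup Q)\cap B=Q$, so that $f(A\cup Q)+f(B)\ge f(Q)$.

The sets $A$ and $X\cup Y$ have union $A\cup Y$ and intersection $X$. Hence, for every outcome of the coins,
$$f(A\cup Y)\ \le\ f(X\cup Y)-f(X)+f(A). \tag{4}$$

Now add (2) and (3), use $f(P)+f(Q)\ge f(O)$, and then apply (4):
$$
\begin{aligned}
3f(O)+2f(A)\ &\le\ \mathbb E\big[\,6f(X)+4f(Y)+2f(A\cup Y)\,\big]\\
&\le\ \mathbb E\big[\,4f(X)+4f(Y)+2f(X\cup Y)\,\big]+2f(A)\\
&\le\ 10\,\mathbb E[f(\mathrm{Sol}_t)]+2f(A).
\end{aligned}
$$
Cancelling $2f(A)$ proves the lemma. □

**Lemma 6 (Query Complexity).** *Algorithm 2 makes $O(|V_0|+m\sqrt n)$ queries for every outcome of its coins.*

*Proof.* Consider a phase that begins at time $s$, and note that $k\le\sqrt n+1$. An evaluation of $h_A$ takes two queries. By (1), computing $Y$ and comparing the candidates therefore costs at most $8|B|+3\le16k$ queries per time step.

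Computing $X$ costs at most $4|V_s|\le4k^2$ queries, which is at most $4k$ per time step if the phase is completed. Only the last phase can be incomplete, and its computation of $X$ costs at most $4n\le4(|V_0|+m)$. The total is at most
$$20(m+1)(\sqrt n+1)+4(|V_0|+m)=O(|V_0|+m\sqrt n).\qquad\square$$
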